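# FIXED PRECISION ALLOCATION IN TWO-STAGE SAMPLING: THE LIMITS OF THE EIGENVALUE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro and Wesołowski obtained the best common precision of $L$ subpopulation estimates from an eigenvalue of a symmetric $L\times L$ matrix. Their real-valued allocation may ask for more units than a cluster contains. We restore this bound and study non-degenerate optima. Let $k$ be the number of different shares of completely enumerated units among the first-stage strata. For $k=1$ the eigenvalue formula survives. For $k\ge2$ the optimum is not an eigenvalue of any real symmetric matrix, of any order, with entries rational in the two sample budgets. For generic data it has degree $d=Lk2^{k-1}$ and Galois group $\mathfrak S_d$. Unless $(L,k)=(1,2)$, the least order of eigenvalue problem that gives it exactly is then $d$, and for almost all data in a non-empty open set no finite sequence of symmetric eigenvalue problems gives it at all.

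2020 *Mathematics Subject Classification*: Primary 62D05; Secondary 12F10, 15A18.

*Key words and phrases*: survey sampling, subpopulation, take-all cluster, eigenvalue problem, algebraic degree, Galois group.

## 1. Introduction

Consider a two-stage survey of a population divided into $L$ subpopulations. Two budgets are given: the size $x$ of the primary sample and the expected size $y$ of the final sample. The totals in all subpopulations are to be estimated with the same squared relative error $F$, and $F$ is to be minimized. Niemiro and Wesołowski (2001), cited below as NW, identified the minimum as the largest eigenvalue of
$$\frac1x\mathbf a\mathbf a^T+\frac1y\mathbf b\mathbf b^T-\operatorname{diag}(\mathbf C),$$
where $\mathbf a,\mathbf b,\mathbf C$ depend only on the population. The method was extended to priority weights, other designs and more stages by Kozak, Zieliński and Singh (2008), Wesołowski and Wieczorkowski (2017) and Khan and Wesołowski (2019).

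The formula disregards the fact that a sample cannot be larger than the cluster it is drawn from. In single-stage sampling such bounds do no lasting harm: one finds the take-all strata and applies the unconstrained formula to the rest. This leads to exact finite algorithms. See Wesołowski, Wieczorkowski and Wójciak (2022, 2024) for one population and Wójciak (2026) for several subpopulations.

We show that in two-stage sampling no such repair is possible in general. The reason is that selecting a cluster which is then enumerated completely draws on both budgets in a fixed proportion. Everything depends on the number $k$ of different proportions that occur among the strata. For non-degenerate optima, defined in Section 2, we prove the following.

* A symmetric matrix with entries rational in $x,y$ and with the optimum as an eigenvalue exists if and only if $k=1$ (Theorem 1). This holds for every population, and the order of the matrix is unrestricted.
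* For $k\ge2$ and generic data, the optimum has degree $d=Lk2^{k-1}$ and full symmetric Galois group (Theorem 2).
* If also $(L,k)\neq(1,2)$, radicals and eigenvalue problems of order less than $d$ do not yield the optimum, while order $d$ suffices. For almost all data in a non-empty open set, allowing symmetric eigenvalue problems of all orders does not help (Theorem 3 and Corollary 2).

For instance, four subpopulations and ten different proportions give $d=20480$, whereas the NW matrix has order $4$. These bounds concern exact solutions and do not hinder numerical approximation.

Galois groups were used as obstructions in optimization by Bajaj (1988). Computation with equations of bounded degree was studied by Bannister, Devanny, Eppstein and Goodrich (2015) and by Duff (2025). Sums of square roots lead to exponential degrees also in Nie, Parrilo and Sturmfels (2008). The idea that non-real roots rule out a symmetric matrix representation is familiar from Helton and Vinnikov (2007). Our identification of the Galois group, by double transitivity and a transposition, follows the plan of Harris (1979). We know of no earlier lower bound for the NW problem.

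Section 2 gives the form of the bounded optimum, Section 3 contains the lower bounds, and Section 4 presents a small numerical example.

## 2. Optimal allocation with take-all groups

**2.1. The bounded problem.** One notation covers the four problems **P1**–**P4** of NW. Subpopulation $i$ has total $t_i>0$ and a set $\mathcal H_i$ of first-stage strata. From the $M_h$ primary sampling units (PSUs) of stratum $h$ we draw $m_h$, and we put $p_h=m_h/M_h$.

The secondary units of stratum $h$ form *groups* $j\in\mathcal G_h$. In **P1** and **P2** a group is a PSU. In **P3** and **P4** it is a stratum inside a PSU, and each $\mathcal H_i$ has one element. Group $j$ has $N_j$ units and variance $S_j^2>0$, and $n_j$ of its units are drawn when its PSU is selected. All samples are simple random samples without replacement.

Let $D_h^2$ be the variance of the PSU totals in stratum $h$. As in NW, sample sizes are treated as real numbers, and we assume throughout that
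$$\gamma_h=M_hD_h^2-\sum_{j\in\mathcal G_h}N_jS_j^2>0 .$$
With $z_j=p_hn_j$, the squared relative error of the Horvitz–Thompson estimator of $t_i$ is
$$V_i=\frac1{t_i^2}\sum_{h\in\mathcal H_i}\Big(\frac{\gamma_h}{p_h}+\sum_{j\in\mathcal G_h}\frac{N_j^2S_j^2}{z_j}\Big)-C_i,\qquad C_i=\frac1{t_i^2}\sum_{h\in\mathcal H_i}M_hD_h^2. \tag{1}$$
The budget constraints are
$$\sum_hc_hp_h=x,\qquad\sum_jz_j=y. \tag{2}$$
Here $c_h=M_h$ if $x$ counts PSUs (**P2**, **P3**), and $c_h=\sum_{j\in\mathcal G_h}N_j$ if $x$ is the expected number of secondary units in the selected PSUs (**P1**, **P4**). We add the bounds $m_h\le M_h$ and $n_j\le N_j$, that is,
$$0<p_h\le1,\qquad 0<z_j\le N_jp_h\quad(j\in\mathcal G_h). \tag{3}$$
Let $F^*=F^*(x,y)$ be the least common value $F=V_1=\dots=V_L$ under (2) and (3).

**2.2. The form of the solution.** Fix a set $J$ of groups, to be enumerated completely, such that each subpopulation has a group outside $J$. Put
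$$\Gamma_h=\gamma_h+\sum_{j\in\mathcal G_h\cap J}N_jS_j^2,\qquad \rho(h)=\frac1{c_h}\sum_{j\in\mathcal G_h\cap J}N_j .$$
Let $\rho_1<\dots<\rho_k$ be the distinct values of the *shares* $\rho(h)$. Define, for $1\le g\le k$,
$$a_{ig}=\frac1{t_i}\sum_{h\in\mathcal H_i:\ \rho(h)=\rho_g}\sqrt{c_h\Gamma_h},\qquad a_{i0}=\frac1{t_i}\sum_{h\in\mathcal H_i}\ \sum_{j\in\mathcal G_h\setminus J}N_jS_j. \tag{4}$$
For $\tau,F>0$ let $s_0=1$, $s_g=\sqrt{\tau+\rho_g}$ and
$$u_i=\sum_{g=0}^ka_{ig}s_g,\qquad w_i=\frac{u_i}{F+C_i},\qquad Q(\tau,F)=\sum_{i=1}^L\frac{u_i^2}{F+C_i}. \tag{5}$$
With subscripts denoting partial derivatives, consider the budgets
$$x=Q_\tau=\sum_i\sum_{g\ge1}\frac{a_{ig}w_i}{s_g},\qquad y=Q-\tau Q_\tau=\sum_iw_i\Big(a_{i0}+\sum_{g\ge1}\frac{a_{ig}\rho_g}{s_g}\Big) \tag{6}$$
and, for $h\in\mathcal H_i$ and $j\in\mathcal G_h$, the allocation
$$p_h=\frac{w_iT_h}{t_i},\qquad n_j=N_j\min\Big(1,\frac{S_j}{T_h}\Big),\qquad\text{where } T_h=\sqrt{\frac{\Gamma_h}{c_h(\tau+\rho(h))}}. \tag{7}$$
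We call the budgets (6) *$J$-regular* if, for all $h$ and $j\in\mathcal G_h$,
$$p_h<1,\qquad S_j>T_h\ \ (j\in J),\qquad S_j<T_h\ \ (j\notin J). \tag{8}$$
This is what we mean by a non-degenerate optimum.

**PROPOSITION 1.** *At $J$-regular budgets the allocation (7) is optimal and $F^*=F$. The condition of $J$-regularity is open, jointly in the budgets and in the population parameters $D_h,S_j,t_i$.*

*Proof.* If $\rho(h)=\rho_g$, then $c_hp_h=w_i\sqrt{c_h\Gamma_h}/(t_is_g)$. Also $z_j=N_jp_h$ for $j\in J$ and $z_j=w_iN_jS_j/t_i$ for $j\notin J$. Substitution gives (2) and $V_i+C_i=u_i/w_i$, so $V_i=F$.

The function $\Lambda=\sum w_i^2V_i+\tau\sum c_hp_h+\sum z_j$ is convex in $(p,z)$. Attach the positive multiplier $S_j^2/T_h^2-1$ to the constraint $z_j\le N_jp_h$ for $j\in J$, and zero multipliers to the other constraints in (3). At (7) the derivatives of the Lagrange function in the $z_j$ vanish. Its derivative in $p_h$ is
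$$-\frac{\gamma_h}{T_h^2}+\tau c_h-\sum_{j\in\mathcal G_h\cap J}N_j\Big(\frac{S_j^2}{T_h^2}-1\Big)=-\frac{\Gamma_h}{T_h^2}+c_h(\tau+\rho(h))=0 .$$
So (7) minimizes $\Lambda$ under (3), and no allocation with the same budgets has a smaller common error.

The Jacobian of (6) with respect to $(\tau,F)$ is $Q_{\tau\tau}Q_F$. Clearly $Q_F<0$. Each product $s_gs_{g'}$ is concave in $\tau$, and $(s_0s_g)''<0$ for $g\ge1$, so $Q_{\tau\tau}<0$. Openness follows from the implicit function theorem. ■

Concavity also gives $Q(\tau,F^*)\le\tau x+y$ for all $\tau>0$, with equality at one point. Hence, at $J$-regular budgets, $F^*$ is the maximum over $\tau$ of the largest eigenvalue of $\mathbf u\mathbf u^T/(\tau x+y)-\operatorname{diag}(\mathbf C)$. The question is whether the search over $\tau$ can be eliminated. For $k=1$ it can, and this is essentially the theorem of NW, where $J=\emptyset$.

**PROPOSITION 2.** *If $k=1$, then at $J$-regular budgets $F^*$ is the largest eigenvalue of*
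$$\frac1x\mathbf a\mathbf a^T+\frac1{y-\rho_1x}\mathbf b\mathbf b^T-\operatorname{diag}(\mathbf C),\qquad \mathbf a=(a_{i1})_i,\quad\mathbf b=(a_{i0})_i .$$

*Proof.* By (6), $\mathbf a^T\mathbf w=s_1x$ and $\mathbf b^T\mathbf w=y-\rho_1x$. By (5), the positive vector $\mathbf w$ is then an eigenvector with eigenvalue $F$. Add a large multiple of the identity and apply the Perron–Frobenius theorem. ■

## 3. Lower bounds

We now allow complex solutions of (6). The point $P=(\tau,s_1,\dots,s_k)$ ranges over the smooth curve
$$Y=\{P\in\mathbb C^{k+1}: s_g^2=\tau+\rho_g\ne0,\ g=1,\dots,k\}.$$
No product of one or more distinct polynomials $\tau+\rho_g$ is a square in $\mathbb C(\tau)$, so $Y$ is irreducible.

Let $E$ be the set of *cells* $e=(i,g)$ for which the sum in (4) is non-empty. Thus $(i,0)\in E$ for all $i$, every $i$ has a cell with $g\geq1$, and every $g$ occurs in some cell. We regard
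$$\theta=\big((a_e)_{e\in E},\,C_1,\dots,C_L,\,x,\,y\big)$$
as a point of $\Theta=\mathbb C^{|E|+L+2}$, keeping $a_e=0$ for $e\notin E$.

**3.1. Symmetric matrices.** The obstruction comes from non-real solutions.

**LEMMA 1.** *Let $k\ge2$, and let $\theta_0$ have positive coordinates with $y=\rho_kx$. For every real $\theta$ close to $\theta_0$ with $y\neq\rho_kx$, equations (6) have a solution $(P,F)\in Y\times\mathbb C$ with $F\notin\mathbb R$.*

*Proof.* Use $s=s_k$ as a parameter near $0$, with $\tau=s^2-\rho_k$ and $s_g=\sqrt{-1}\sqrt{\rho_k-\rho_g-s^2}$ for $1\le g<k$. Put $f=1/F$, $\kappa=y-\rho_kx$ and $U(s,f)=\sum_iu_i^2/(1+fC_i)$. For $s,f\ne0$, equations (6) are equivalent to
$$fU=xs^2+\kappa,\qquad fU_s=2xs .$$
When $\kappa=0$ this system has the solution $s=f=0$, with Jacobian $2xU$. At that solution, for $\theta=\theta_0$,
$$\operatorname{Im}U=2\sum_ia_{i0}\sum_{1\le g<k}a_{ig}\sqrt{\rho_k-\rho_g}>0,\qquad\operatorname{Re}U_s=2\sum_ia_{i0}a_{ik}>0 .$$
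The implicit function theorem gives a solution which is analytic in $\theta$ and vanishes when $\kappa=0$. With the above values of $U$ and $U_s$, as $\theta\to\theta_0$ it satisfies
$$f=\kappa\Big(\frac1U+o(1)\Big),\qquad s=\kappa\Big(\frac{U_s}{2xU}+o(1)\Big).$$
For real $\kappa\ne0$ we get $s\ne0$ and $f\notin\mathbb R$. ■

**THEOREM 1.** *Fix a population, a set $J$ and a non-empty open set $\mathcal O$ of $J$-regular budgets. A symmetric matrix with entries in $\mathbb R(x,y)$, of any order, which has $F^*(x,y)$ as an eigenvalue throughout $\mathcal O$ exists if and only if $k=1$.*

The coefficients of the entries may depend on the population in any way.

*Proof.* For $k=1$ use Proposition 2. Let $k\ge2$ and suppose that $\mathbf M(x,y)$ is such a matrix. Multiply $\det(F\mathbf I-\mathbf M)$ by a common denominator in $\mathbb R[x,y]$ to obtain a polynomial $\Pi(x,y,F)$.

By Proposition 1, $\Pi(Q_\tau,Q-\tau Q_\tau,F)=0$ on an open set of real pairs $(\tau,F)$. By analytic continuation this identity holds on the connected manifold $Y\times(\mathbb C\setminus\{-C_1,\dots,-C_L\})$. Hence $F$ is an eigenvalue of $\mathbf M(x,y)$ for every complex solution of (6), provided the denominator does not vanish at $(x,y)$. Lemma 1 gives a non-real such $F$ on an open set of real pairs $(x,y)$. This is impossible for a real symmetric matrix. ■

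**3.2. The degree and the Galois group.** Theorem 1 leaves room for non-symmetric matrices, and for recursive procedures which feed one eigenvalue problem into another. To treat these we need the following result. A property holds for *generic* $\theta$ if it holds outside a proper algebraic subset of $\Theta$.

**THEOREM 2.** *Let $L\ge1$, $k\ge2$ and $d=Lk2^{k-1}$. For generic $\theta$, equations (6) have exactly $d$ solutions $(P,F)$, with distinct values of $F$. The monic polynomial $\Psi\in\mathbb Q(\theta)[F]$ with these roots has Galois group $\mathfrak S_d$ over $\mathbb C(\theta)$, and hence over $\mathbb Q(\theta)$.*

*Proof.* Put $q_0=(0,1)$ and $q_g=(1,\rho_g)$ for $g\ge1$. These vectors are pairwise linearly independent. Let $X=Y\times(\mathbb C\setminus\{0\})^L$, and for $\xi=(P,w)\in X$ and $e=(i,g)$ put $r_e=w_i/s_g$. When all $w_i\ne0$, equations (5) and (6) become
$$\sum_{e=(i,g)\in E}a_er_eq_g=(x,y),\qquad\sum_{g}\frac{a_{ig}}{r_{ig}}=F+C_i\quad(i=1,\dots,L). \tag{9}$$
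Let $\mathcal I$ be the set of triples $(\xi,F,\theta)$ satisfying (9), and let $\varphi:\mathcal I\to\Theta$ be the projection. Solving for $x,y$ and the $C_i$ shows that $\mathcal I\cong X\times\mathbb C\times\mathbb C^{E}$. So $\mathcal I$ is smooth, affine and irreducible, and $\dim\mathcal I=\dim\Theta$. A proper algebraic subset of $\mathcal I$ therefore misses the generic fibre. In particular $F+C_i\neq0$ and $\sum w_i^2\ne0$ on that fibre.

*Step 1: solutions do not escape.* Let $\widehat Y$ be the set of non-zero $\sigma=(\sigma_0,\dots,\sigma_k)$ such that $\sigma_g^2=\langle(\alpha,\beta),q_g\rangle$ for some $(\alpha,\beta)$ and all $g$. Any two of the $\sigma_g^2$ determine $(\alpha,\beta)$. So at most one coordinate of $\sigma$ vanishes, and any two coordinates form a local chart where the remaining ones are non-zero. Thus $\widehat Y$ is the cone over a smooth projective curve $\overline Y$. This curve is the intersection of $k-1$ quadrics and has degree $2^{k-1}$.

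On $\widehat Y$ put $u_i=\sum_ga_{ig}\sigma_g$ and $\ell=x\alpha+y\beta$. Consider the system
$$\varepsilon u_i=(F+C_i)w_i\quad(i=1,\dots,L),\qquad 2\sum_iw_i\,du_i=d\ell, \tag{10}$$
where the differentials are taken on $\widehat Y$. The unknowns are $F\in\mathbb C$ and $(\sigma,w)\in\widehat Y\times\mathbb C^L$, the latter up to a common factor. For $\varepsilon=1$, the solutions with all $\sigma_g$ and $w_i$ non-zero are exactly those of (9): set $\sigma_0=1$ and compare the coefficients of $d\alpha$ and $d\beta$.

We distinguish the following exceptional sets of parameters $\theta$.

* (Z1) Two of the $C_i$ coincide, or some $du_i$ vanishes at a point of $\widehat Y$.
* (Z2) $d\ell$ vanishes at a point of $\widehat Y$.
* (Z3) For a given $i$, system (10) with $\varepsilon=1$ has a solution with $w_i=0$.
* (Z4) For a given $g$, system (10) with $\varepsilon=1$ has a solution with $\sigma_g=0$.

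Each lies in a proper algebraic subset of $\Theta$. For (Z1) and (Z2), note that $du_i$ or $d\ell$ vanishes exactly at a multiple zero of $u_i$ or $\ell$ on $\overline Y$. The forms $u_i$ and $\ell$ move in linear systems without base points, so Bertini's theorem applies.

For (Z3) and (Z4) we count dimensions. For fixed $(\sigma,w,F)$, system (10) consists of $L+2$ affine equations in $\theta$. The triples $(\sigma,w,F)$ with a vanishing $w_i$ or $\sigma_g$ form, up to scaling, a set of dimension $L+1$.

* If no $\sigma_g$ vanishes, the equations are independent, since they can be solved for the $a_{i0}$, $x$ and $y$.
* If $\sigma_g=0$, the first $L$ equations and the radial equation $\sum w_iu_i=\ell$ are still independent. The remaining equation is $\sum_iw_ia_{ig}=0$. It is independent of the others unless all the $w_i$ occurring in it vanish, and such triples form a set of dimension at most $L$.

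In each case the corresponding $\theta$ form a constructible set of dimension less than $\dim\Theta$.

Now let $\theta$ range over a compact set disjoint from (Z1) and (Z2), let $|\varepsilon|\le1$, and normalize $\|\sigma\|=1$. We claim that the solutions of (10) are bounded. Otherwise pass to a sequence along which $\theta$ and $\sigma$ converge. If $F\to\infty$, then $w\to0$, so $d\ell=0$ in the limit. If $F$ converges and $w_i\to\infty$, then $F+C_i\to0$ and the other coordinates of $w$ stay bounded. Division by $w_i$ then gives $du_i=0$ in the limit. Both cases are excluded.

Let $Z$ be the Zariski closure of the union of the exceptional sets. We have shown that $\varphi$ is proper over $\Theta\setminus Z$. Its fibres there are compact algebraic subsets of an affine variety, so they are finite. For generic $\theta$, systems (6), (9) and (10) with $\varepsilon=1$ have the same solutions, and these are simple.

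*Step 2: the number of solutions.* Take $\theta$ generic and set $\varepsilon=0$ in (10). As $d\ell\ne0$, we have $w\ne0$. Hence, for exactly one $i$, we have $F=-C_i$ and $w_i\ne0$, while the other coordinates of $w$ vanish. The first $L$ equations impose these conditions transversally.

There remains $2w_i\,du_i=d\ell$. Since $du_i\neq0$, eliminating $w_i$ leaves $du_i\wedge d\ell=0$, and
$$du_i\wedge d\ell=\frac12\Big[\sigma_0\cdots\sigma_k\sum_g\frac{a_{ig}\det(q_g,(x,y))}{\sigma_g}\Big]\frac{d\alpha\wedge d\beta}{\sigma_0\cdots\sigma_k}.$$
In the charts described above, the last factor is holomorphic and nowhere zero. The bracket is a form of degree $k$. It does not vanish identically on $\overline Y$, because sign changes show that the $1/\sigma_g$ are linearly independent. By Bézout's theorem it has $k2^{k-1}$ zeros on $\overline Y$.

So for $\varepsilon=0$ there are $d$ solutions, counted with multiplicity. The numbers of equations and unknowns agree, and solutions stay bounded by Step 1. Therefore the count is the same for small $\varepsilon\ne0$. Replacing $w$ by $w/\varepsilon$ turns (10) into the system with $\varepsilon=1$ and budgets $(x,y)/\varepsilon$. This parameter point is generic for all but finitely many $\varepsilon$. Hence $\varphi$ has degree $d$.

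Differentiating $Q=\tau x+y$ and using $Q_\tau=x$, we obtain on $\mathcal I$
$$\Big(\sum_iw_i^2\Big)dF=\nu,\qquad \nu=\sum_{e=(i,g)}2w_is_g\,da_e-\sum_iw_i^2\,dC_i-\tau\,dx-dy. \tag{11}$$
So the gradient of a local branch $F(\theta)$ determines in turn $\sum w_i^2$, the $w_i$ and the $s_g$. Different solutions thus have different values of $F$ for generic $\theta$.

It follows that the Galois group $G$ of $\Psi$ over $\mathbb C(\theta)$ is the monodromy group of $\varphi$ [Harris (1979), Section I]. It is transitive, since $\mathcal I$ is irreducible.

*Step 3: the case $L=1$.* Here a solution is determined by $P$, and (6) gives
$$\sum_{g=1}^k\frac{a_{1g}(y-\rho_gx)}{s_g}=a_{10}x. \tag{12}$$
The map $P\mapsto(1:1/s_1:\dots:1/s_k)$ is injective. The closure of its image is an irreducible curve in $\mathbb P^k$ lying in no hyperplane. For fixed generic $x,y$, equation (12) runs through all hyperplane sections of this curve as $a$ varies.

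The monodromy group of the general hyperplane section of such a curve is the full symmetric group [Arbarello, Cornalba, Griffiths and Harris (1985), Ch. III, §1]. The $d$ solutions form an invariant subset of the section. So they exhaust it, and $G=\mathfrak S_d$.

From now on $L\ge2$.

*Step 4: $G$ is doubly transitive.* Two pairs $(\xi,F)$ and $(\xi',F')$ satisfy (9) with a common $\theta=(a,C,x,y)$, for some $C,x,y$, exactly when
$$\sum_ea_e(r_e-r'_e)q_g=0,\qquad\sum_ga_{ig}\Big(\frac1{r_{ig}}-\frac1{r'_{ig}}\Big)=F-F'\quad(i=1,\dots,L). \tag{13}$$
For fixed $(\xi,\xi')$ these are $L+2$ linear equations in $(a,F,F')$. Over the open subset of $X\times X$ where they are independent, their solutions form a vector bundle. This bundle is irreducible and has dimension $\dim\Theta$. It suffices to show that no other pairs $(\xi,\xi')$ arise from distinct solutions for generic $\theta$.

Call a cell *tied* if $r_e=r_e'$. By Step 2 we may assume $F\ne F'$, so every $i$ has an untied cell. A linear relation among the equations (13) is a pair $(\delta,\eta)\in\mathbb C^2\times\mathbb C^L$ with
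$$\sum_i\eta_i=0,\qquad \eta_i=\frac{w_iw_i'}{s_gs_g'}\langle\delta,q_g\rangle\quad\text{for every untied cell }(i,g). \tag{14}$$
So $\delta$ determines $\eta$, and the corank of (13) is at most $2$. We show that the pairs of corank $1$ and $2$ have codimension at least $2$ and $3$, respectively. The solutions of (13) over them then form a set of dimension less than $\dim\Theta$, as required.

Use $\omega_i=w_i/w_i'$ and $\mu_i=w_iw_i'$ as local coordinates in place of $w_i,w_i'$. The cell $(i,g)$ is tied exactly when $\omega_i=s_g/s'_g$. Fix the set of tied cells, and fix whether or not $\tau=\tau'$. Let $\chi$ be the number of indices $i$ having a tied cell, increased by one if $\tau=\tau'$. These choices confine $(P,P',\omega)$ to a set of codimension at least $\chi$ and leave $\mu$ free.

Suppose the corank is $2$, so that every $\delta$ gives a relation. Since the $q_g$ are pairwise independent, no $i$ has two untied cells. Hence every $i$ has a tied cell, and $\chi\ge L\ge2$. The requirement that $\sum\eta_i=0$ for all $\delta$ is a non-trivial linear condition on $\mu$. So the codimension is at least $3$.

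Suppose the corank is $1$. Only the case $\chi\le1$ needs an argument. Then some $i$ has no tied cell. Comparing its cells $(i,0)$ and $(i,g)$, $g\geq1$, in (14), we find that, up to a factor,
$$\delta=(s_gs_g'-\rho_g,\ 1).$$
Now $\sum\eta_i=0$ is a linear condition on $\mu$ in which $\mu_i$ has coefficient $1$. So the codimension is at least $\chi+1$, which settles $\chi=1$.

If $\chi=0$, the last display holds for every $g\ge1$. Thus $(\delta_1+\rho)^2=(\tau+\rho)(\tau'+\rho)$ for $\rho=\rho_1$ and $\rho=\rho_2$. Two monic quadratics which agree at two points are equal. Hence $\tau=\tau'$, contrary to $\chi=0$. This proves double transitivity.

*Step 5: $G$ contains a transposition.* At points of $\mathcal I$ where all $u_i\ne0$, with dots denoting derivatives in $\tau$, we have $Q_F=-\sum w_i^2$ and
$$Q_{FF}=2\sum_i\frac{w_i^3}{u_i},\qquad Q_{\tau F}=-2\sum_i\frac{w_i^2\dot u_i}{u_i},\qquad Q_{\tau\tau}=2\sum_iw_i\Big(\ddot u_i+\frac{\dot u_i^2}{u_i}\Big).$$
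Choose $\xi\in X$ with $\sum w_i^2=0$, any $F$, and the $a_{ig}$ with $g\geq1$ so that $\sum w_i\ddot u_i\ne0$. Put $a_{i0}=Rb_i$, where $\sum w_i^3/b_i\ne0$, and let $R\to\infty$. Then $Q_{\tau\tau}$ and $RQ_{FF}$ have non-zero limits, while $Q_{\tau F}=O(1/R)$. For large $R$ we get a point of $\mathcal I$ with
$$Q_F=0,\qquad Q_{\tau\tau}\ne0,\qquad Q_{FF}Q_{\tau\tau}\ne Q_{\tau F}^2 .$$

Near this point $(a,C,x,F)$ are coordinates on $\mathcal I$. In these coordinates $y_F=Q_F$ and $y_{FF}=Q_{FF}-Q_{\tau F}^2/Q_{\tau\tau}\ne0$. So $\varphi$ is locally a double cover, branched along a piece $B$ of a smooth hypersurface. By (11), the tangent space of $B$ is the kernel of $\nu$ at the corresponding ramification point.

The sets (Z1), (Z2), (Z3), (Z4) are invariant, respectively, under translation of $y$, of $C_1$, of $C_i$, and of $(x,y)$ along $q_g$. On these directions $\nu$ takes the non-zero values $-1$, $-w_1^2$, $-w_i^2$, $-s_g^2$. If the closure of one of these sets contained an open part of $B$, it would therefore contain an open part of $\Theta$, contrary to Step 1. So almost every $\theta_1\in B$ lies outside $Z$.

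Let $(\xi,F,\theta_1)$ be the ramification point of our double cover over $\theta_1$, and let $(\xi',F',\theta_1)$ be any critical point of $\varphi$ over $\theta_1$. Divide the set of critical points lying over $B$ into countably many manifolds and apply Sard's theorem. For almost every $\theta_1\in B$, the image of $d\varphi$ at $(\xi',F',\theta_1)$ contains the tangent space of $B$. Since $d\varphi$ is singular there, the image equals this space and is annihilated by $\nu$, taken at $\xi$.

Vary one $a_e$ with $\xi'$ and $F'$ fixed. By (9), $d(x,y)=r'_eq_g\,da_e$ and $dC_i=da_e/r'_e$. Applying $\nu$ gives
$$0=2w_is_g-\frac{w_i^2}{r'_e}-s_g^2r'_e=-\frac{s_g^2}{r'_e}(r_e-r'_e)^2 .$$
So $r_e=r'_e$ for all $e$, whence $(\xi',F')=(\xi,F)$.

Thus $\varphi$ is proper near $\theta_1$ and has a single, simple ramification point over it. A small loop around $B$ gives a transposition. A doubly transitive group containing a transposition is the full symmetric group. ■

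**3.3. Finite procedures.** Fix a population and a set $J$. A *procedure* has a countable stock of real constants, which may depend on the population in any way but not on the budgets. Given $x$ and $y$, it performs finitely many steps. Each step produces real numbers from those already available, in one of the following ways.

* (A) Perform an arithmetic operation, or take the real and imaginary parts of an $n$th root of a complex number.
* (B) Take the real and imaginary parts of the eigenvalues of a real matrix of order less than $d$.
* (C) Take the eigenvalues of a real matrix of any order whose spectrum is real, for example a symmetric one.

The number and the choice of steps may depend on $x,y$ arbitrarily. This covers comparisons, sorting and recursion over sets of take-all groups. Eigenvectors are obtained from eigenvalues by steps (A).

Call the population *generic* if the numbers $a_e$ ($e\in E$) and $C_i$ are algebraically independent over $\mathbb Q$.

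**THEOREM 3.** *Let $k\ge2$, $(L,k)\ne(1,2)$ and $d=Lk2^{k-1}$. Fix a generic population and a stock of constants. For almost all $J$-regular budgets the following hold.*

(i) *$F^*$ is an eigenvalue of a $d\times d$ matrix with entries in $\mathbb Q(\theta)$.*

(ii) *$F^*$ cannot be obtained by steps* (A) *and* (B).

(iii) *If $\Psi$ has a non-real root at these budgets, then $F^*$ cannot be obtained by steps* (A), (B) *and* (C).

By (1), parts (ii) and (iii) apply equally to the optimal allocation.

*Proof.* Let $K_0\subset\mathbb R$ be the countable field generated by the constants, the $a_e$ and the $C_i$. Almost all pairs $(x,y)$ are algebraically independent over $K_0$. Take such a pair. Then $F^*$ is a root of $\Psi$, and the companion matrix of $\Psi$ gives (i).

Let $\Omega$ be the algebraic closure of $\mathbb Q(a,C)$. By Theorem 2, the group of $\Psi$ over $\Omega(x,y)$ is a normal subgroup of $\mathfrak S_d$. It is transitive, because for fixed $a,C$ the solutions of (6) are parametrized by an open subset of the irreducible surface $Y\times\mathbb C$. As $d\ge8$, it contains the alternating group $\mathfrak A_d$. The group does not change when the algebraically closed field of constants $\Omega$ is enlarged to the algebraic closure of $K_0$. So the group of $\Psi$ over $K_0(x,y)$ contains $\mathfrak A_d$.

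Suppose that the group $G$ of $\Psi$ over a real field $K$ contains $\mathfrak A_d$. We show that this remains true after one step. Recall that every non-trivial normal subgroup of $G$ contains $\mathfrak A_d$.

The results of a step (A) or (B) lie in a Galois extension $K'$ of $K$, containing $\sqrt{-1}$, whose group is solvable or embeds in $\mathfrak S_{d-1}\times\mathbb Z/2$. The group of $\Psi$ over $K'$ is normal in $G$. If it were trivial, $G$ would be a quotient of $\operatorname{Gal}(K'/K)$. But $G$ is not solvable and $|G|\ge d!/2>2(d-1)!$. So the group over $K'$ contains $\mathfrak A_d$, and so does the group over any intermediate field.

The results of a step (C) generate a *real* Galois extension $K'$ of $K$. The group of $\Psi$ over $K'$ is again normal in $G$, and it contains complex conjugation. Under the assumption of (iii), conjugation moves a root of $\Psi$. So this group is non-trivial and contains $\mathfrak A_d$.

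Thus $\Psi$ stays irreducible after any finite number of the permitted steps, and its root $F^*$ is never obtained. ■

**3.4. Corollaries.** It remains to show that the assumptions of Theorems 1 and 3 are met by actual populations. The first corollary says that, apart from ties, every population with at least two strata has budgets with $k=2$.

**COROLLARY 1.** *Suppose that there are at least two first-stage strata, that $\tau_h=\gamma_h/(c_h\max_{j\in\mathcal G_h}S_j^2)$ is smallest for a single stratum $h_0$, and that the $S_j$, $j\in\mathcal G_{h_0}$, are not all equal. Then there is a non-empty open set of budgets on which $F^*$ is not an eigenvalue of any symmetric matrix with entries in $\mathbb R(x,y)$.*

*Proof.* Let $J$ consist of the groups of $h_0$ with the largest $S_j$, so that $k=2$. As $\tau$ decreases to $\tau_{h_0}$, the threshold $T_{h_0}$ increases to this largest value. For $h\ne h_0$ and $\tau<\tau_h$ we have $T_h>S_j$ for all $j\in\mathcal G_h$. So (8) holds when $\tau$ is slightly above $\tau_{h_0}$ and $F$ is large. Apply Theorem 1. ■

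**COROLLARY 2.** *Let $L\ge1$, $k\ge2$ and $(L,k)\neq(1,2)$. For **P1** and **P2** there is a frame with $\max(L,k)$ strata, with non-empty open sets $\mathcal U$ of population parameters and $\mathcal O$ of budgets, having the following property. For almost every population in $\mathcal U$, every procedure using steps* (A), (B) *and* (C) *fails to produce $F^*$ at almost all budgets in $\mathcal O$. If $k\le L$, the same holds for **P3** and **P4**.*

*Proof.* Consider **P1**. Let each stratum contain $M$ PSUs of the same size, at least $2$, where $M\ge2k$ is a multiple of $k$. Give each subpopulation at least one stratum. Choose $J$ so that the shares take exactly the values $0,1/k,\dots,(k-1)/k$. All positive values of $D_h,S_j,t_i$ are realized by some real variable on this frame.

Put $t_i=1$, $S_j=\sqrt2$ on $J$ and $S_j=S$ off $J$, and choose $D_h$ so that $\gamma_h=(1-\rho(h))c_h$. For $\tau=1$ we get $T_h=1$. Fix $F$ so large that $p_h<1$ for all $S\in[0,1]$. Then (8) holds for $0<S<1$.

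The ratio $y/x$ is the average of the numbers $\rho(h)+(1-\rho(h))S$ with weights $c_hp_h$. It is less than $\rho_k$ at $S=0$ and equals $1$ at $S=1$. So $y=\rho_kx$ for some $S\in(0,1)$. By Proposition 1 and Lemma 1, near this point there is an open set $\mathcal U\times\mathcal O$ on which the budgets are $J$-regular and (6) has a solution with non-real $F$.

Finally, almost every population in $\mathcal U$ is generic. To see this, fix the $t_i$ and use $\Gamma_h$ in place of $D_h$ as a coordinate. The $a_{ig}$ with $g\ge1$ depend on disjoint sets of the $\Gamma_h$, while
$$t_ia_{i0}=\sum_{j\notin J}N_jS_j,\qquad t_i^2C_i=\sum_h\Gamma_h+\sum_{j\notin J}N_jS_j^2 ,$$
with sums over subpopulation $i$. The map to $(a,C)$ is thus a submersion wherever each subpopulation has two groups outside $J$ with different $S_j$, which is almost everywhere. So the algebraically dependent points, a null set, have a null preimage. Now apply Theorem 3(iii).

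Since all PSUs have the same size, **P2** differs from **P1** only in the scale of $x$. If $k\le L$, each subpopulation has one stratum, and the frame also serves for **P3** and **P4**. ■

The exclusion of steps (C) is proved where $\Psi$ has a non-real root. We do not claim that this happens at all regular budgets.

## 4. Numerical example

Symmetric eigenvalue problems already fail in the smallest case $(L,k)=(1,2)$, which Theorem 3 omits. Consider **P1** with one subpopulation, of total $t=32000$, and two strata. Each stratum has $100$ PSUs of $16$ units.

* In stratum 1, $D_1^2=697$ and all $S_j=4$.
* In stratum 2, $D_2^2=388$, with $S_j=4$ in $75$ PSUs and $S_j=6$ in the other $25$.

Then $\gamma_1=44100$ and $\gamma_2=5200$. Let $x=800$ and $y=400$. The NW formulas ask for about $22.1$ of the $16$ units in each PSU with $S_j=6$.

Let $J$ consist of these $25$ PSUs. Then $\rho_1=0$, $\rho_2=1/4$ and $t\cdot(a_{10},a_{11},a_{12})=(11200,8400,5600)$. Equation (12) reads $3/s_1+1/s_2=8$. With $s_1=(\zeta-\zeta^{-1})/4$ and $s_2=(\zeta+\zeta^{-1})/4$ it becomes
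$$\zeta^4-2\zeta^3-\zeta-1=0. \tag{15}$$
The positive root is $\zeta\approx2.27745$. It gives $T_1\approx11.42$ and $T_2\approx5.15$, and the following allocation.

| Stratum | $m_h$ | $n_j$ for $S_j=4$ | $n_j$ for $S_j=6$ |
|---|---|---|---|
| 1 | 34.46 | 5.60 | – |
| 2 | 15.54 | 12.42 | 16 |

Conditions (8) hold, so this allocation is optimal. The variance is $t^2F^*\approx5.17\cdot10^5$, and the precision is $2\sqrt{F^*}\approx0.045$.

The quartic (15) is irreducible modulo $2$, and its resolvent cubic $z^3+6z+3$ is irreducible by Eisenstein's criterion. By Descartes' rule of signs, (15) has exactly two real roots. So its Galois group is $\mathfrak S_4$, and complex conjugation is a transposition.

The number $F^*\in\mathbb Q(\zeta)$ is irrational, since the other real root $\zeta\approx-0.557$ gives the different value $t^2F\approx1.23\cdot10^5$. As $\mathbb Q(\zeta)$ has no proper subfield other than $\mathbb Q$, we have $\mathbb Q(F^*)=\mathbb Q(\zeta)$.

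A normal subgroup of $\mathfrak S_4$ containing a transposition is the whole group. So, as in the proof of Theorem 3, the group remains $\mathfrak S_4$ after any number of steps (C). Hence no finite sequence of arithmetic operations, square roots of positive numbers and real symmetric eigenvalue problems leads from the integer data of this survey to its optimal precision.
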